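# Worst-Case Networks for Random Bipartite Matching: Ring Comparison, Sharp Constants, and Edge Connectivity

Claude

*Autonomous unpublished manuscript*

## Abstract

When $n$ supply points and $n$ demand points are drawn from a common distribution on a network, the expected optimal matching distance grows like $\sqrt n$. The constant depends on both the network and the distribution. This paper asks how large the constant can be when the network has total length $L$ and remains connected after the closure of any one edge.

We show that the unique worst case, for every $n\ge2$, is a ring with uniformly distributed points. Consequently, the expected distance is always below $\frac{\pi-2}{2\sqrt\pi}L\sqrt n$, and this constant is best possible. The result follows from a stronger comparison: every such network, under every distribution, carries a feasible flow whose value at each location is dominated in convex order by the optimal flow on the uniform ring. The ring is therefore also a worst case for unequal point masses and for every even convex cost of flow.

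For $k$-edge-connected networks, we obtain an explicit bound that also allows different supply and demand distributions. For even $k$, its constant is asymptotically within $1.15\%$ of the best possible, and the same argument gives a sharp bound on mean effective resistance.

## 1 Introduction

The expected distance of an optimal bipartite matching measures the empty travel that a mobility system cannot avoid. At the planning stage, the spatial distribution of trips is often unknown, while the length and connectivity of the road network are known. It is natural to ask what these two quantities alone can guarantee.

Treleaven et al. (2013) reduce matching on a network to a convex flow problem. Zhai and Ouyang (2026) develop this formulation through edgewise imbalance profiles and their monotone rearrangements. They find that the expected distance has order $\sqrt n$ under identical distributions and order $n$ otherwise, and they point to more general cost functions as a future direction. Formulas for one-dimensional problems and approximations for regular networks appear in Caracciolo et al. (2017) and Zhai et al. (2024). In these studies the network is given, and worst cases are not considered.

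Extremal networks have been studied for other quantities. Among doubly connected networks of a given size, the ring minimizes the spectral gap (Band and Lévy, 2017; see Berkolaiko et al., 2017, for higher connectivity) and maximizes the sum of distances (Plesník, 1984). The closest result is Theorem 3.2 of Baptista et al. (2024). It states that two uniform points on a bridgeless network have mean distance at most $L/4$, which is the uniform case of our question with $n=1$.

For larger $n$, the optimal flow depends nonlinearly on all the points. The standard way to compare a network with a ring is to cover it by a closed walk. A bridgeless network has such a walk of length at most $4L/3$, by the theory of Edmonds and Johnson (1973). Three equal parallel edges show that this factor cannot be lowered, so a comparison without loss needs a different argument.

This paper makes three contributions, which to our knowledge are new. First, we prove a lossless comparison with the ring, location by location, for all distributions, point masses and even convex costs (Theorem 1). The main step removes a path from the network and reproduces its boundary flows, on average, by independent points placed at its two ends. Second, we determine the worst case for matching at every $n$, together with the equality case (Theorem 2). We also extend the other two inequalities of Baptista et al. to every $n$ (Theorem 3). Third, we treat higher connectivity and nonidentical distributions (Theorem 4 and Corollary 2). The cost of the ring itself follows from classical fluctuation identities, and no novelty is claimed for that calculation.

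Section 2 proves the comparison, and Section 3 applies it to matching. Section 4 evaluates the constants, and Section 5 concludes.

## 2 Convex Flow Comparison with a Ring

### 2.1 Basic setting

Let $G=(\mathcal V,\mathcal E)$ be a finite connected network, with loops and parallel edges allowed. Edge $e$ is an interval of length $l_e>0$, oriented arbitrarily from $v_e^-$ to $v_e^+$. We write $\mathcal L$ for the set of all locations, including the nodes, and $L=\sum_e l_e$. A *bridge* is an edge whose deletion disconnects $G$. A *ring* is a network consisting of one cycle.

Let $\xi$ be a finite signed measure on $\mathcal L$ with total mass zero. For $0<x<l_e$, its imbalance profile $S_e(x)$ is the mass of the segment $(0,x]$ of $e$. Let $s_e$ be the mass of the open edge. A *flow for $\xi$* is a function $f_e(x)=S_e(x)-c_e$, where $\mathbf c\in\mathbb R^{\mathcal E}$ satisfies

$$
\sum_{e:\,v_e^-=v}(-c_e)-\sum_{e:\,v_e^+=v}(s_e-c_e)=\xi(\{v\}),\qquad \forall v\in\mathcal V. \tag{1}
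$$

These conditions are linear in $(f,\xi)$. We write $f(x)$ for the value at a location inside an edge, and integrals over $\mathcal L$ are taken with respect to length.

Suppose $\xi$ has mass $+1$ at each of $n$ supply points and $-1$ at each of $n$ demand points. The optimal total matching distance is then

$$
Z=\min\Big\{\int_{\mathcal L}|f|:\ f\text{ is a flow for }\xi\Big\}. \tag{2}
$$

This is the transshipment form of the assignment problem; see Treleaven et al. (2013) and Theorems 1 and 2 of Zhai and Ouyang (2026).

In this section we use a more general model. Fix nonzero masses $q_1,\dots,q_N$ with sum zero, and a nonconstant even convex function $\varphi:\mathbb R\to\mathbb R$. Let $\mathbf X=(X_1,\dots,X_N)$ be i.i.d. with an arbitrary Borel law $\mu$ on $\mathcal L$, and set $\xi=\sum_iq_i\delta_{X_i}$. A *rule* for $(G,\mu)$ is a bounded measurable choice of $\mathbf c$, as a function of $\mathbf X$, that satisfies (1) almost surely. We identify a rule with the random flow it defines.

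For bounded random variables, $A\preceq B$ means that $\mathbb E\chi(A)\le\mathbb E\chi(B)$ for every convex $\chi$. We use three standard facts (Shaked and Shanthikumar, 2007, Chapter 3):

- Every conditional expectation of $A$ is $\preceq A$.
- If $\mathbb EA=\mathbb EB$ and $\mathbb E(A-a)^+\le\mathbb E(B-a)^+$ for all real $a$, then $A\preceq B$.
- The order is preserved by scalar multiples and by independent sums.

### 2.2 Optimal flow on the uniform ring

For $\mathbf u\in(0,1)^N$, define
$$S(t)=\sum_iq_i\mathbf 1\{u_i\le t\},\qquad 0\le t\le1 .$$
The minimizers of $c\mapsto\int_0^1\varphi(S(t)-c)\,dt$ form a compact interval, and we let $c(\mathbf u)$ be its midpoint. Then $g(t)=S(t)-c(\mathbf u)$ is an optimal flow on the ring of unit length. When $\varphi=|\cdot|$, the number $c(\mathbf u)$ is a median of $S$, as in Cabrelli and Molter (1995).

Let $\mathbf U$ be uniform on $(0,1)^N$, and put $\Gamma=-c(\mathbf U)$. The next lemma collects all that we need to know about this flow.

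**Lemma 1.**

(i) *Changing $u_i$ changes $c(\mathbf u)$ by at most $|q_i|$.*

(ii) *Let $p\in[0,1]$, let $\rho(u)=(p-u)\bmod1$, and suppose no $u_i$ equals $p$. Then $c(\rho\mathbf u)=S(p)-c(\mathbf u)$, where $\rho$ acts on every coordinate.*

(iii) *The law of $\Gamma$ is symmetric. For $\mathbf u=\mathbf U$ and each fixed $t\in[0,1]$, the variable $g(t)$ has this law.*

*Proof.* In terms of the one-sided derivatives of $\varphi$, the endpoints of the interval of minimizers are
$$\inf\Big\{c:\int_0^1\varphi'_+(c-S)\ge0\Big\}\quad\text{and}\quad\sup\Big\{c:\int_0^1\varphi'_-(c-S)\le0\Big\}.$$
Both are nondecreasing in $S$, and both shift by $a$ when a constant $a$ is added to $S$. Changing $u_i$ changes $S$ by at most $|q_i|$ everywhere, which proves (i).

Since $\sum_iq_i=0$, the profile of $\rho\mathbf u$ equals $S(p)-S(\rho(t))$ for almost every $t$. The map $\rho$ preserves length and $\varphi$ is even, so (ii) follows. The case $p=1$ gives the symmetry of $\Gamma$.

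Finally, rotate every point by $-t$ modulo $1$. This preserves the law of $\mathbf U$ and replaces the profile by a rotation of $S-S(t)$. It therefore replaces $-c(\mathbf U)$ by $g(t)$. ∎

In particular, the expected optimal $\varphi$-cost on a uniform ring of length $L$ is $L\,\mathbb E\varphi(\Gamma)$.

### 2.3 Ear removal and the comparison theorem

An *ear* attached to a network $H$ is a new path whose two ends, possibly equal, are nodes of $H$ and whose interior is disjoint from $H$. Every connected bridgeless network can be built from a single node by attaching ears one at a time, and all the intermediate networks are bridgeless (Robbins, 1939).

Our plan is to let the last ear imitate an arc of the ring. It then delivers nonlinear random amounts to its two ends, whereas induction on $H$ requires i.i.d. points. The following coupling resolves this difficulty. It uses the martingale decomposition behind the method of bounded differences (McDiarmid, 1989), and it is an explicit martingale coupling in the sense of Strassen (1965).

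**Lemma 2.** *Let $J\subseteq\{1,\dots,N\}$, and let $\sigma$ be uniform on $\{-1,1\}^J$. Suppose that $\mathbb ED(\sigma)=0$ and that flipping $\sigma_i$ changes $D$ by at most $|q_i|$. Then $\sigma$ can be coupled with a vector $\eta$, also uniform on $\{-1,1\}^J$, so that*
$$\mathbb E\Big[\tfrac12\sum_{i\in J}q_i\eta_i\ \Big|\ \sigma\Big]=D(\sigma).$$

*Proof.* Revealing the signs in increasing order of index gives $D=\sum_{i\in J}\alpha_i\sigma_i$, where
$$\alpha_i=\tfrac12\big(\mathbb E[D\mid\sigma_{<i},\sigma_i=1]-\mathbb E[D\mid\sigma_{<i},\sigma_i=-1]\big).$$
The coefficient $\alpha_i$ depends only on $\sigma_{<i}$, and $|\alpha_i|\le|q_i|/2$.

Take independent uniform variables $V_i$ on $[-1,1]$, independent of $\sigma$. Set $\eta_i=\sigma_i$ if $V_i\le2\alpha_i/q_i$, and $\eta_i=-\sigma_i$ otherwise. Then $\mathbb E[\eta_i\mid\sigma]=2\alpha_i\sigma_i/q_i$, which gives the identity.

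The variables $(\sigma_{<i},\mathbf V)$ determine $\eta_{<i}$. Given them, $\eta_i$ is a fixed sign times the fair sign $\sigma_i$. Hence $\eta$ is uniform. ∎

**Lemma 3.** *Let $G$ be obtained from a connected network $H$ by attaching an ear with interior $P$ and ends $v,w$. Put $p=\mu(P)$ and*
$$\mu'=\mu|_H+\tfrac p2(\delta_v+\delta_w).$$
*For every rule $f'$ for $(H,\mu')$, there is a rule $f$ for $(G,\mu)$ such that $f(x)\preceq f'(x)$ on the edges of $H$ and $f(x)\preceq\Gamma$ on the edges of the ear.*

*Proof.* Since $\Gamma$ is symmetric, we may orient the whole ear from $v$ to $w$. Identify $P$ with an interval $(0,l)$, and let $t(x)=\mu((0,x])$.

*Step 1: sampling.* Take $\mathbf U$ as above, and let $J=\{i:U_i<p\}$. Independently, take i.i.d. points $Y_i$ with law $\mu(\cdot\mid H)$; these are not needed if $p=1$. Set
$$X_i=\min\{x:t(x)\ge U_i\}\quad(i\in J),\qquad X_i=Y_i\quad(i\notin J).$$
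The $X_i$ are i.i.d. with law $\mu$. Almost surely, the segment $(0,x]$ of the ear has imbalance $S(t(x))$, and the whole ear has imbalance $s=S(p)=\sum_{i\in J}q_i$.

*Step 2: the flow on the ear.* Let $\mathcal G$ be generated by $J$ and $(U_i)_{i\in J}$, and let $\bar c=\mathbb E[c(\mathbf U)\mid\mathcal G]$. Explicitly, $\bar c$ is the average of $c$ over the remaining coordinates, each uniform on $(p,1)$. On the ear, define
$$f(x)=S(t(x))-\bar c=\mathbb E[g(t(x))\mid\mathcal G].$$
Lemma 1(iii) gives $f(x)\preceq\Gamma$. This flow delivers $\bar c$ to $v$ and $s-\bar c$ to $w$. With $D=\bar c-s/2$, it remains to find a flow on $H$ for

$$
\sum_{i\notin J}q_i\delta_{Y_i}+\Big(\frac s2+D\Big)\delta_v+\Big(\frac s2-D\Big)\delta_w. \tag{3}
$$

*Step 3: replacement by independent points.* For $i\in J$, write $U_i=p/2+\sigma_ir_i$, where $r_i=|U_i-p/2|$. Given $(J,\mathbf r,\mathbf Y)$, the sign vector $\sigma$ is uniform, and $D$ is a function of $\sigma$.

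Flipping $\sigma_i$ changes $D$ by at most $|q_i|$, by Lemma 1(i). The reflection $\rho$ flips all these signs and preserves the uniform law on $(p,1)$. Lemma 1(ii) therefore gives $D(-\sigma)=-D(\sigma)$, so $D$ has conditional mean zero.

Apply Lemma 2 conditionally on $(J,\mathbf r,\mathbf Y)$, and define
$$X_i'=\begin{cases}v,&i\in J,\ \eta_i=1,\\ w,&i\in J,\ \eta_i=-1,\\ Y_i,&i\notin J.\end{cases}$$
Since $\eta$ is uniform given $(J,\mathbf Y)$, the points $X_i'$ are i.i.d. with law $\mu'$. By the identity in Lemma 2, the conditional mean of $\sum_iq_i\delta_{X_i'}$ given $(\mathcal G,\mathbf Y)$ is exactly (3).

*Step 4: the flow on $H$.* Apply the rule $f'$ to $\mathbf X'$, and set $f=\mathbb E[f'\mid\mathcal G,\mathbf Y]$ on $H$. By linearity this is a flow for (3), and $f(x)\preceq f'(x)$. Together with Step 2, it forms a flow for $\xi$ on $G$.

Finally, replace the resulting vector $\mathbf c$ by $\mathbb E[\mathbf c\mid\mathbf X]$. This preserves (1) and both convex-order bounds, and it produces a rule. ∎

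**Theorem 1.** *For every bridgeless network $G$ and every distribution $\mu$, there is a rule with $f(x)\preceq\Gamma$ at every location inside an edge. Consequently,*
$$\mathbb E\Big[\min_{f\text{ a flow for }\xi}\ \int_{\mathcal L}\varphi(f)\Big]\le L\,\mathbb E\varphi(\Gamma),$$
*with equality for the uniform ring.*

*Proof.* The first statement is trivial for a single node, and Lemma 3 preserves it when an ear is attached. Integrating $\mathbb E\varphi(f(x))\le\mathbb E\varphi(\Gamma)$ over $\mathcal L$ gives the inequality. Equality for the uniform ring was noted after Lemma 1. ∎

The constructed flow is generally fractional. This causes no loss for matching, because (2) minimizes over all real flows.

## 3 Random Bipartite Matching

We now draw $n$ supply points from $\mu$ and $n$ demand points from $\nu$, all independently. In the notation of Section 2.2, take $N=2n$, with $n$ masses $+1$ and $n$ masses $-1$, and $\varphi=|\cdot|$. Define
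$$m_n(t)=\mathbb E|S(t)|,\qquad\kappa_n=\mathbb E|\Gamma|,\qquad b_n=4^{-n}\binom{2n}n .$$

### 3.1 Expected edge potential

The variable $S(t)$ is a difference of two independent binomials. Applying Fejér's identity $|j|=\frac1{2\pi}\int_{-\pi}^{\pi}\frac{1-\cos j\theta}{1-\cos\theta}\,d\theta$ gives

$$
m_n(t)=\frac1{2\pi}\int_{-\pi}^{\pi}\frac{1-[1-2t(1-t)(1-\cos\theta)]^n}{1-\cos\theta}\,d\theta
=2\sum_{j=1}^n(-1)^{j-1}\binom nj\binom{2j-2}{j-1}t^j(1-t)^j. \tag{4}
$$

The integral shows that $m_n$ is symmetric about $1/2$ and increasing on $[0,1/2]$. Its maximum is $m_n(1/2)=nb_n$, by de Moivre's formula for the mean deviation of a binomial.

The minimum cost on a single edge depends only on the monotone rearrangement of its profile. Two classical identities give the mean of that rearrangement. Let $S_0=0,S_1,\dots,S_M$ be partial sums of bounded exchangeable variables, with ordered values $S_{(0)}\le\dots\le S_{(M)}$. Then

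$$
S_{(j)}\overset{d}{=}\max_{0\le i\le j}S_i+\min_{0\le i\le M-j}(S_{j+i}-S_j),\qquad
\mathbb E\max_{0\le i\le j}S_i=\sum_{i=1}^j\frac{\mathbb ES_i^+}{i}. \tag{5}
$$

The first is the Wendel–Port identity (Wendel, 1960; Port, 1963; see Bertoin et al., 1997, for exchangeable increments). The second is due to Kac (1954); see also Spitzer (1956).

**Lemma 4.** *For $0<l\le1$,*
$$\psi_n(l):=\mathbb E\min_c\int_0^l|S(t)-c|\,dt=\int_0^l\min(t,l-t)\frac{m_n(t)}t\,dt .$$

*Proof.* The sequence $S_j=S(jl/M)$ has exchangeable increments, and $\mathbb ES_j^\pm=m_n(jl/M)/2$. By (5),
$$\mathbb E[S_{(j)}-S_{(j-1)}]=\frac{\mathbb ES_j^+}{j}+\frac{\mathbb ES^-_{M+1-j}}{M+1-j}.$$
Choosing $c$ to be a median gives
$$\min_c\sum_{i=0}^M|S_i-c|=\sum_{j=1}^M\min(j,M+1-j)\,(S_{(j)}-S_{(j-1)}).$$
The expectation of this sum is $\sum_{j=1}^M\min(j,M+1-j)\,m_n(jl/M)/j$. Multiply by $l/M$ and let $M\to\infty$. The Riemann sums of $|S-c|$ are bounded and converge uniformly in $c\in[-n,n]$, which proves the formula. ∎

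**Lemma 5.** *For every $n\ge1$,*
$$\kappa_n=\frac12\Big(\frac1{b_n}-(2n+1)b_n\Big)<\frac{\pi-2}{2\sqrt\pi}\sqrt n,$$
*and the ratio of the two sides of the inequality tends to $1$.*

*Proof.* Lemma 4 and the symmetry of $m_n$ give $\kappa_n=\psi_n(1)=\int_0^{1/2}m_n(t)(1-t)^{-1}dt$. Writing one factor $t$ as $\frac12-\frac12(1-2t)$ shows that
$$\int_0^{1/2}t^j(1-t)^{j-1}dt=\frac1{4(2j-1)\binom{2j-2}{j-1}}-\frac1{2j4^j}.$$
Since $\binom{1/2}j=(-1)^{j-1}\frac2{j4^j}\binom{2j-2}{j-1}$, substitution into (4) yields
$$2\kappa_n=\sum_{j=1}^n\binom nj\frac{(-1)^{j-1}}{2j-1}-\sum_{j=1}^n\binom nj\binom{1/2}j .$$
The first sum equals
$$\int_0^1\frac{1-(1-u^2)^n}{u^2}\,du=2n\int_0^1(1-u^2)^{n-1}du-1=\frac1{b_n}-1 .$$
By Vandermonde's identity, the second equals $\binom{n+1/2}n-1=(2n+1)b_n-1$. This proves the formula, and $b_n\sim(\pi n)^{-1/2}$ gives the limit.

The sequences $\pi nb_n^2$ and $b_n^{-2}/(\pi n+1)$ both increase to $1$. This follows from $b_{n+1}/b_n=(2n+1)/(2n+2)$; for the second sequence, the condition reduces to $(4-\pi)n>\pi-3$. Hence
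$$2\kappa_n=b_n(b_n^{-2}-2n-1)<(\pi-2)nb_n<(\pi-2)\sqrt{n/\pi}.\qquad∎$$

### 3.2 Extremal networks under identical distributions

We can now answer the question posed in the introduction.

**Theorem 2.** *Let $G$ be bridgeless with total length $L>0$, and let $\mu=\nu$ be arbitrary. Then*
$$\mathbb E[Z]\le\kappa_nL=\frac L2\left(\frac{4^n}{\binom{2n}n}-(2n+1)\frac{\binom{2n}n}{4^n}\right).$$
*For $n\ge2$, equality holds if and only if $G$ is a ring and $\mu$ is uniform.*

*Proof.* Theorem 1, equation (2) and Lemma 5 give the inequality, and also equality for the uniform ring. Now assume that equality holds for some $n\ge2$.

First suppose $G$ is a ring. Insert a node at a location that is not an atom of $\mu$, and regard the ring as one ear with $p=1$. In the proof of Lemma 3, the flow $g(t(x))$ is feasible and has expected cost exactly $\kappa_nL$. It must therefore be optimal almost surely. Let $\lambda$ be the image of normalized length under $x\mapsto t(x)\bmod1$, a probability measure on $\mathbb R/\mathbb Z$.

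Consider the configurations $\mathbf U$ in which supply and demand alternate around $\mathbb R/\mathbb Z$. Let $A$ be the union of the $n$ half-open arcs that run from a supply point to the next demand point. If $|A|<1/2$, then $g=\mathbf 1_A$. Comparison with the feasible flow $g-1$ gives $\lambda(A)\le1/2$ for almost all such configurations.

Any two disjoint closed arcs of total length below $1/2$ lie in such a set $A$ with positive probability: enlarge them slightly and add $n-2$ short arcs. Approximating from inside, we get $\lambda(B)\le1/2$ for every union $B$ of two disjoint open arcs with $|B|=1/2$. But $\lambda(B+a)$ has average $1/2$ over all rotations $a$, so it equals $1/2$ for almost every $a$. Taking Fourier coefficients gives
$$\widehat\lambda(j)\,\overline{\widehat{\mathbf 1_B}(j)}=0,\qquad\forall j\ne0 .$$

For each $j\ne0$, some such $B$ has $\widehat{\mathbf 1_B}(j)\ne0$. Indeed, take two separated arcs, the first of irrational length. The $j$th coefficient of the first arc is nonzero, so rotating that arc slightly changes $\widehat{\mathbf 1_B}(j)$. It follows that $\lambda$ is uniform. Since $t$ is nondecreasing, $t(x)=x/L$, and so $\mu$ is uniform.

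Next suppose $G$ is not a ring, and argue by induction on the number of ears. Removing the last ear leaves a bridgeless network $H$ of length $L-l>0$. Let $Z'$ be the optimal matching distance for $(H,\mu')$. An optimal rule on $H$ exists, since it can be selected from finitely many integer vectors. Applying Lemma 3 to it gives
$$\mathbb E[Z]\le\mathbb E[Z']+\kappa_nl .$$
Thus equality must also hold for $(H,\mu')$, and $\mu'$ is uniform by induction. This forces $p=0$, because otherwise $\mu'$ has an atom. But then all points lie in $H$, so $\mathbb E[Z]\le\mathbb E[Z']\le\kappa_n(L-l)$, a contradiction. ∎

The condition $n\ge2$ is needed. For $n=1$, two equal antipodal atoms on a ring also attain $\kappa_1L=L/4$.

Bridges can be included because the flow across them is forced.

**Corollary 1.** *Let $G$ be any connected network whose bridges have total length $L_{\rm br}$. If $\mu=\nu$, then*
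$$\mathbb E[Z]\le\kappa_n(L-L_{\rm br})+nb_nL_{\rm br},$$
*and neither coefficient can be lowered.*

*Proof.* The flow at a location on a bridge is the imbalance of one side. Its mean absolute value is $m_n(a)\le nb_n$, where $a$ is the probability of that side.

Let $H$ be a component left after deleting all bridges. Move each point outside $H$ to the unique node through which it reaches $H$. The resulting points are i.i.d. on $H$, and their conservation equations are those of $G$ with the bridge flows substituted. Theorem 2 therefore bounds the cost on each such $H$.

The two coefficients are attained by the uniform ring and by a single edge with probability $1/2$ at each end. ∎

For uniformly distributed points, the other two extremal networks of Baptista et al. (2024) also remain extremal at every $n$. A *flower* is a network with only one node.

**Theorem 3.** *Let $G$ be connected with $M$ edges, and let $\mu=\nu$ be uniform. Then*
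$$M\psi_n(1/M)\le\frac{\mathbb E[Z]}L\le\int_0^1m_n(t)\,dt .$$
*The flower with equal edges attains the lower bound, and the path attains the upper bound.*

*Proof.* Scale so that $L=1$. Dropping (1) gives $\mathbb E[Z]\ge\sum_e\psi_n(l_e)$, with equality for a flower. By Lemma 4, $\psi_n'(l)=\int_{1/2}^1m_n(ul)\,du/u$. If $l'\le l$ and $l+l'\le1$, then $ul'\le ul\le1-ul'$, so $\psi_n'(l')\le\psi_n'(l)$. Moving length from a longer edge to a shorter one therefore does not increase the sum, which proves the lower bound.

For the upper bound, detach edge ends until the network is a tree. This does not decrease any distance. Root the tree at a centroid, so that the branches at the root have lengths $\beta_j\le1/2$. Let $p_x$ be the length of the subtree beyond $x$. The expected cost on the tree is $\int m_n(p_x)\,dx$.

Fix $a\le1/2$. Erode branch $j$ from its leaves until length $\min(\beta_j,a)\ge2a\beta_j$ has been removed. Every removed location has $p_x\le a$, so the set $\{p_x\le a\}$ has length at least $2a$. Since $m_n$ increases on $[0,1/2]$, the expected cost is at most $2\int_0^{1/2}m_n=\int_0^1m_n$, which is the cost of the path. ∎

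### 3.3 Higher connectivity and nonidentical distributions

Call a Borel set $K\subseteq\mathcal L$ *$k$-connected* if any two distinct points of $K$ are joined by $k$ paths, no two of which share a segment of positive length. By Menger's theorem, examples include all of a bridgeless network when $k=2$, and the node set of any $k$-edge-connected network.

Let $\Theta_1,\Theta_2,\dots$ be independent and uniform on $[-1,1]$. The next proof views the flows through one location as a tournament and uses the necessary condition of Landau (1953) on tournament scores.

**Lemma 6.** *Let $X_i$ be independent with laws $\mu_i$, all concentrated on a $k$-connected set $K$. There is a random flow $f$ for $\sum_iq_i(\delta_{X_i}-\mu_i)$ such that, at every location inside an edge,*
$$f(x)\preceq\frac1k\sum_iq_i\Theta_i .$$

*Proof.* For distinct $y,z\in K$, send $1/k$ along each of the $k$ paths, using the same paths for $(y,z)$ and $(z,y)$. This gives a flow $F^{yz}$ for $\delta_y-\delta_z$ with $|F^{yz}|\le1/k$ and $F^{zy}=-F^{yz}$. Put $F^{yy}=0$. The choice can be made measurably, because the routes need depend only on the nodes or edges containing $y,z$ and on their order within a common edge.

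The average $h_i^y=\int F^{yz}\mu_i(dz)$ is a flow for $\delta_y-\mu_i$. Fix $x$. For any Borel set $A$, antisymmetry cancels the pairs inside $A$, so
$$\int_Ah_i^y(x)\,\mu_i(dy)=\int_A\int_{K\setminus A}F^{yz}(x)\,\mu_i(dz)\,\mu_i(dy)\le\frac{\mu_i(A)(1-\mu_i(A))}k .$$
The equality with $A=K$ shows that $h_i^{X_i}(x)$ has mean zero. Taking $A=\{y:h_i^y(x)>a\}$ gives
$$\mathbb E\big(h_i^{X_i}(x)-a\big)^+\le\max_{0\le\alpha\le1}\Big(\frac{\alpha(1-\alpha)}k-a\alpha\Big)=\mathbb E\Big(\frac{\Theta_i}k-a\Big)^+ .$$
Hence $h_i^{X_i}(x)\preceq\Theta_i/k$. By independence, $f=\sum_iq_ih_i^{X_i}$ has the required property. ∎

Let $W_1(\mu,\nu)$ be the minimum of $\int|f|$ over flows for $\mu-\nu$. For $\mu\ne\nu$, this is the limiting cost $Z^\infty$ of Zhai and Ouyang (2026). Put
$$\tau_n=\tfrac12\,\mathbb E|\Theta_1+\dots+\Theta_{2n}|.$$
Then $\tau_n\le\sqrt{n/6}$, and $\tau_n\sim\sqrt{n/(3\pi)}$ by the central limit theorem.

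**Theorem 4.** *If $\mu$ and $\nu$ are concentrated on the same $k$-connected set, then*
$$0\le\mathbb E[Z]-nW_1(\mu,\nu)\le\frac{2L}k\,\tau_n .$$
*For even $k$, the number $\tau_n$ cannot be replaced by anything smaller than $\kappa_n$, even when $\mu=\nu$. Moreover,*
$$\frac{\tau_n}{\kappa_n}\longrightarrow\frac2{\sqrt3(\pi-2)}<1.0115 .$$

*Proof.* The mean of the optimal flow is a flow for $n(\mu-\nu)$, so Jensen's inequality gives the lower bound. For the upper bound, add the flow of Lemma 6 to an optimal flow for $n(\mu-\nu)$, and use (2).

For even $k$, take a ring with $M$ equally spaced nodes and replace each edge by $k/2$ parallel copies. Scale to total length $L$, and let $\mu=\nu$ be uniform on the nodes. The node set is $k$-connected, and its distances are those of a ring of length $2L/k$. Hence $\mathbb E[Z]\to2L\kappa_n/k$ as $M\to\infty$. The limit of the ratio follows from Lemma 5. ∎

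For quadratic flow costs, Lemma 6 loses nothing. Let $R(y,z)$ be the effective resistance between $y$ and $z$ when each segment has resistance equal to its length.

**Corollary 2.** *If $X,Y$ are i.i.d. on a $k$-connected set, then*
$$\mathbb E\,R(X,Y)\le\frac{2L}{3k^2},$$
*and the constant is best possible for every even $k$.*

*Proof.* Lemma 6 with masses $(1,-1)$ gives a unit flow from $X$ to $Y$ with $\mathbb Ef(x)^2\le2/(3k^2)$. By Thomson's principle, $R(X,Y)\le\int f^2$.

The network in the preceding proof is electrically a ring of total resistance $4L/k^2$. Two nodes a fraction $t$ of the way around it have effective resistance $4Lt(1-t)/k^2$. The mean tends to $2L/(3k^2)$ as $M\to\infty$. ∎

## 4 Numerical Illustration

Table 1 lists the constants obtained above. The entries are evaluations of the formulas, and no simulation is involved.

**Table 1.** Bounds on expected matching distance per unit of network length. The last column bounds the excess over $nW_1(\mu,\nu)$.

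| $n$ | Bridges, $\mu=\nu$: $nb_n$ | Bridgeless, $\mu=\nu$: $\kappa_n$ | Bridgeless, any $\mu,\nu$: $\tau_n$ |
|---|---|---|---|
| 1 | 0.5000 | 0.2500 | 0.3333 |
| 2 | 0.7500 | 0.3958 | 0.4667 |
| 3 | 0.9375 | 0.5063 | 0.5690 |
| 5 | 1.2305 | 0.6782 | 0.7321 |
| large $n$ | $0.5642\sqrt n$ | $0.3220\sqrt n$ | $0.3257\sqrt n$ |

The proof of Lemma 5 shows that $\kappa_n/(nb_n)<(\pi-2)/2\approx0.571$. At a fixed total length, excluding bridges thus lowers the worst-case expected distance by more than $42\%$ for every $n$.

The value $\kappa_2=19/48$ can be checked without (5). With probability $1/3$, the four points alternate around the ring. The cost is then $\min(A,1-A)$ with $A\sim\mathrm{Beta}(2,2)$, whose mean is $5/16$. Otherwise, let $A$ and $B$ be the two gaps between points of opposite type, each with law $\mathrm{Beta}(1,3)$. The cost is $A+B-(2A-1)^+-(2B-1)^+$, whose mean is $7/16$. The weighted sum is $19/48$.

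## 5 Conclusion

This paper identifies the uniform ring as the worst bridgeless network for random bipartite matching, over all common distributions and at every sample size. The comparison holds at each location and in convex order, so it also covers unequal masses and even convex costs of divisible flow. A second construction gives bounds under higher connectivity and nonidentical distributions.

Two questions remain open. First, for $k\ge3$ and $\mu=\nu$, we do not know whether $\tau_n$ in Theorem 4 can be replaced by $\kappa_n$. Ear removal does not preserve higher connectivity, so the proof of Theorem 1 does not extend directly. Second, the argument uses reflection symmetry and equal total supply and demand. One-way streets and unbalanced problems would require other comparisons.

## References

Band, R. and Lévy, G. (2017). Quantum graphs which optimize the spectral gap. *Annales Henri Poincaré*, 18.

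Baptista, L. N., Kennedy, J. B., and Mugnolo, D. (2024). Mean distance on metric graphs. arXiv:2312.04952.

Berkolaiko, G., Kennedy, J. B., Kurasov, P., and Mugnolo, D. (2017). Edge connectivity and the spectral gap of combinatorial and quantum graphs. *Journal of Physics A*, 50.

Bertoin, J., Chaumont, L., and Yor, M. (1997). Two chain-transformations and their applications to quantiles. *Journal of Applied Probability*, 34.

Cabrelli, C. A. and Molter, U. M. (1995). The Kantorovich metric for probability measures on the circle. *Journal of Computational and Applied Mathematics*, 57.

Caracciolo, S., D'Achille, M., and Sicuro, G. (2017). Random Euclidean matching problems in one dimension. arXiv:1707.05541.

Edmonds, J. and Johnson, E. L. (1973). Matching, Euler tours and the Chinese postman. *Mathematical Programming*, 5.

Kac, M. (1954). Toeplitz matrices, translation kernels and a related problem in probability theory. *Duke Mathematical Journal*, 21.

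Landau, H. G. (1953). On dominance relations and the structure of animal societies: III. *Bulletin of Mathematical Biophysics*, 15.

McDiarmid, C. (1989). On the method of bounded differences. In *Surveys in Combinatorics*. Cambridge University Press.

Plesník, J. (1984). On the sum of all distances in a graph or digraph. *Journal of Graph Theory*, 8.

Port, S. C. (1963). An elementary probability approach to fluctuation theory. *Journal of Mathematical Analysis and Applications*, 6.

Robbins, H. E. (1939). A theorem on graphs, with an application to a problem of traffic control. *American Mathematical Monthly*, 46.

Shaked, M. and Shanthikumar, J. G. (2007). *Stochastic Orders*. Springer.

Spitzer, F. (1956). A combinatorial lemma and its application to probability theory. *Transactions of the American Mathematical Society*, 82.

Strassen, V. (1965). The existence of probability measures with given marginals. *Annals of Mathematical Statistics*, 36.

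Treleaven, K., Bialkowski, J., and Frazzoli, E. (2013). An $O(M\log M)$ algorithm for bipartite matching with roadmap distances. arXiv preprint.

Wendel, J. G. (1960). Order statistics of partial sums. *Annals of Mathematical Statistics*, 31.

Zhai, Y. and Ouyang, Y. (2026). Deterministic and random bipartite matching on general networks: Convex flow reformulation, asymptotic properties, and fast algorithms. arXiv:2609.10938.

Zhai, Y., Shen, S., and Ouyang, Y. (2024). Average distance of random bipartite matching in one-dimensional space and networks. arXiv:2409.18292.
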